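# NO EQUIVALENT NORM MAKES BALL DIVERGENCE SEPARATE DISTRIBUTIONS WHEN THE COTYPE INDEX EXCEEDS TWO

Claude

*Autonomous unpublished manuscript*

Ball Divergence separates probability measures on finite dimensional normed spaces, and on separable Banach spaces when one of the measures has full support. We ask whether the support assumption can be removed by a suitable choice of norm. We prove that it cannot in any separable Banach space whose cotype index exceeds two. Whatever its norm, such a space carries two mutually singular, compactly supported probability measures that agree on every ball centered in their supports. Consequently, $\ell_p$ and $L_p[0,1]$, $1\le p<\infty$, have an equivalent norm for which Ball Divergence separates all distributions if and only if $p\le2$, while $c_0$ and $C[0,1]$ have none. For our examples, with equal sample sizes, the power of the permutation test converges to its level. The proof turns approximate copies of $\ell_p^n$ into exact equalities between distances by means of an iterated Borsuk–Ulam theorem.

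*Keywords and phrases:* Ball Divergence; Borsuk–Ulam theorem; Cotype; Permutation test; Renorming.

## 1. Introduction.

A two-sample test for functional data usually begins with the choice of a norm. The Ball Divergence (BD) test of Pan, Tian, Wang and Zhang [10] accepts any norm and needs no moments. Its authors motivate it by spaces such as $\ell_p$ with $p>2$, which are not of negative type and hence fall outside the theory of energy distance. They prove that BD vanishes only for identical measures in two cases: the space is finite dimensional, or one of the measures has full support. The second case rests on the theorem of Preiss and Tišer [12] that a measure on a separable Banach space is determined by its values on all balls. Banerjee and Ghosh [2] showed that positive BD implies consistency of the permutation test.

Full support excludes bounded, positive and monotone curves, so one would like to dispense with it. The difficulty is that BD only inspects balls centered in the supports. Davies [5] constructed a compact metric space on which balls do not determine measures. It embeds isometrically in $C[0,1]$, so the assumption cannot be dropped for the supremum norm. On the positive side, Wang et al. [16] obtained identification on directionally limited sets, and van Delft [14, 15] showed that balls determine measures on separable metric spaces that embed isometrically in Hilbert space.

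Davies' example depends on infinitely many exact ties between distances, and a small change of norm destroys them. It therefore leaves open whether an equivalent norm, perhaps a strictly convex or a generic one, would make BD separate all distributions.

In this paper, we rule this out for every separable Banach space of cotype index greater than two. We assume no basis, symmetry, smoothness or strict convexity, and no isometric copy of any classical space. To our knowledge, it was not known for any Banach space that BD fails under all equivalent norms. The threshold cannot be lowered, because Hilbert space has index two and BD separates all distributions there.

The construction has two parts. We first modify Davies' graph so that it requires only a slight departure from Euclidean geometry, which $\ell_p^n$ provides for every $p>2$. A general space contains only approximate copies of $\ell_p^n$, so we then remove all the errors by a topological argument. Borsuk–Ulam theorems for automorphism groups of trees were used by Gromov [7]. Dol'nikov and Karasev [6] obtained exact Dvoretzky-type statements from a version based on the Segal conjecture (see also Bartsch [3]). We borrow these ideas, and prove an iterated version that handles infinitely many scales.

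Section 2 states and proves the main theorems. Section 3 gives the limiting power of the test, and Section 4 concludes. The lemmas and the result on power are proved in the Appendix.

## 2. Distinct Distributions with Zero Ball Divergence.

Let $(V,\|\cdot\|)$ be a separable real Banach space, let $\rho(u,v)=\|u-v\|$, and write $\bar B(u,r)$ for a closed ball.

### 2.1. *Ball Divergence and cotype.*

**DEFINITION 2.1.** The Ball Divergence [10] of Borel probability measures $\mu,\nu$ on $V$ is
$$D(\mu,\nu)=\iint[\mu-\nu]^2\big(\bar B(u,\rho(u,v))\big)\,\big(\mu(du)\mu(dv)+\nu(du)\nu(dv)\big).$$
We call the norm *separating* if $D(\mu,\nu)=0$ implies $\mu=\nu$.

The space $V$ has *cotype* $q\in[2,\infty)$ if there is a constant $C$ such that $(\sum\|x_i\|^q)^{1/q}\le C\,E\|\sum\epsilon_ix_i\|$ for all finite sequences $(x_i)$, where the $\epsilon_i$ are independent random signs. The *cotype index* $q(V)$ is the infimum of such $q$, or $\infty$ if there is none. It is the same for all equivalent norms. It equals $\max(p,2)$ for $\ell_p$ and $L_p[0,1]$, and $\infty$ for $c_0$ and $C[0,1]$.

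**THEOREM 1.** *Suppose that $q(V)>2$, and let $0<\varepsilon<1/2$. There are a compact set $K\subset V$ of diameter $1$ and mutually singular probability measures $\mu,\nu$ on $K$ such that*
$$\mu(\bar B(u,r))=\nu(\bar B(u,r))\qquad\text{for all }u\in K,\ r\ge0.\tag{2.1}$$
*In particular, $D(\mu,\nu)=0$. Moreover, $K=K^+\cup K^-$, where every point of $K^+$ is at distance $1$ from every point of $K^-$, and $\mu(K^+),\nu(K^-)\ge1-\varepsilon$.*

**THEOREM 2.** *Let $1\le p<\infty$. The spaces $\ell_p$ and $L_p[0,1]$ have an equivalent separating norm if and only if $p\le2$. The spaces $c_0$ and $C[0,1]$ have no equivalent separating norm.*

### 2.2. *Construction of the measures.*

Fix $V$ with $p=q(V)\in(2,\infty]$. The proof of Theorem 1 uses three lemmas. The first follows from results of Maurey and Pisier [8] and of Odell, Rosenthal and Schlumprecht [9]. It gives an approximate formula for the norm on a part of $V$.

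**LEMMA 2.1.** *There is a norm $\Phi$ on $\ell_1$ with the following properties.*

(i) *It is unchanged by changing signs or inserting zeros, it is nondecreasing in each $|t_i|$, and $\max|t_i|\le\Phi(t)\le\sum|t_i|$. If $p<\infty$, the numbers $\Phi(1,\dots,1)$ are unbounded.*

(ii) *Given $\lambda\in(0,1)$, positive integers $d_k$ and numbers $\delta_m>0$, there are linear maps $S_k:\ell_p^{d_k}\to V$ of norm at most $2$ such that*
$$\Big|\,\Big\|\sum_{k=m}^n\lambda^kS_kz_k\Big\|-\Phi\big(\lambda^m\|z_m\|_p,\dots,\lambda^n\|z_n\|_p\big)\Big|\le\delta_m$$
*whenever $m\le n$ and $\|z_k\|_p\le2$ for all $k$.*

Next we describe the cancellation that will occur at each scale.

**DEFINITION 2.2.** A *balanced pattern of depth $M$* consists of a finite set $J$, real weights $\omega(a)$ with sum $1$, and a symmetric function $L:J\times J\to\{1,\dots,M+1\}$ such that
$$\sum_{a':\,L(a,a')>j}\omega(a')=0\qquad\text{for all }a\in J,\ 1\le j\le M.\tag{2.2}$$
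We also require that $L=M+1$ on the diagonal and on at least one pair of distinct points.

The scales are arranged in a tree. Let $G_1,G_2,\dots$ be groups of the form $\mathbb Z_2^r$, and put $T_k=G_1\times\dots\times G_k$ for $0\le k\le\infty$. Write $x|k$ for the first $k$ coordinates of $x$. If $x$ and $y$ first differ in coordinate $m$, we say that the pair has *level* $m$ and *type*
$$(w,\gamma)=(x|(m-1),\ x_m+y_m).$$
Given numbers $\tau_m>0$, let $C_k$ be the box of real functions $\theta$ on the types of level at most $k$ that satisfy $|\theta(w,\gamma)|\le\tau_m$ at level $m$. The parameter $\theta$ will be used to adjust distances.

**LEMMA 2.2.** *Given $\varepsilon>0$, one can choose $\lambda\in(0,1)$ and, for each $m\ge1$, a balanced pattern $(J_m,\omega_m,L_m)$ of depth $M_m$, a group $G_m\supset J_m$ as above, a number $\tau_m>0$ and continuous functions*
$$\varphi_m,\psi_m:(G_m\setminus\{0\})\times[-\tau_m,\tau_m]\to[0,2],$$
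*so that $\prod_m\|\omega_m\|_1\le1+\varepsilon$ and the following hold. Write $c=\Phi(1,\lambda,\lambda^2,\dots)$ and $h_m=\Phi(\varphi_m,\lambda\psi_m,\lambda^2\psi_m,\dots)$.*

(i) *Each $h_m(\gamma,\cdot)$ is strictly increasing.*

(ii) *There are numbers $c=t_{m,1}\ge\dots\ge t_{m,M_m+1}=\lambda c$ such that $h_m(a+a',0)=t_{m,L_m(a,a')}$ for distinct $a,a'\in J_m$.*

(iii) *For each $k$ there are an integer $d_k$ and maps $F_k^\theta:T_k\to\ell_p^{d_k}$, continuous in $\theta\in C_k$, such that for a pair of level $m$ and type $(w,\gamma)$,*
$$\|F_k^\theta(x)-F_k^\theta(y)\|_p=\Delta_k^\theta(x,y):=\begin{cases}\varphi_m(\gamma,\theta(w,\gamma)),&m=k,\\ \psi_m(\gamma,\theta(w,\gamma)),&m<k.\end{cases}$$

There are many more pairs than types, so $\theta$ alone cannot correct the errors in Lemma 2.1. The remaining errors are removed by symmetry. Let $\Gamma_k$ be the group of permutations of $T_k$ of the form
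$$(gx)_i=x_i+f_i(x|(i-1)),\qquad f_i:T_{i-1}\to G_i\ \text{arbitrary}.$$
Its order is a power of $2$, and it maps onto $\Gamma_{k-1}$. It acts on $C_k$ by $(g\theta)(gw,\gamma)=\theta(w,\gamma)$. It also acts on the space $U_k$ of real functions on unordered pairs of distinct points of $T_k$.

The join $\Gamma^{*N}$ of a finite group $\Gamma$ consists of the tuples $(s_1g_1,\dots,s_Ng_N)$, where $s$ is a probability vector, $g_l\in\Gamma$, and $g_l$ is ignored when $s_l=0$. It is a finite simplicial complex on which $\Gamma$ acts by left multiplication.

**LEMMA 2.3.** *There are integers $N_1,N_2,\dots$, depending only on the groups $G_k$, with the following property. Put $X_n=\Gamma_1^{*N_1}\times\dots\times\Gamma_n^{*N_n}$, and let $\Psi:X_n\times C_n\to U_n$ be continuous and $\Gamma_n$-equivariant. Suppose that*
$$\theta(w,\gamma)\,\Psi(\xi,\theta)(x,y)>0\tag{2.3}$$
*whenever $(x,y)$ has level $m$ and type $(w,\gamma)$, and $|\theta(w,\gamma)|=\tau_m$. Then $\Psi$ has a zero.*

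It is essential that $N_k$ does not depend on $n$, since this allows a passage to the limit.

**PROOF OF THEOREM 1.** Take the objects of Lemmas 2.2 and 2.3. After a translation, $F_k^\theta(0)=0$, so that $\|F_k^\theta(x)\|_p\le2$. Apply Lemma 2.1 with dimensions $d_kN_k$ and
$$\delta_m=\tfrac12\lambda^m\min_{\gamma\ne0,\ \pm}|h_m(\gamma,\pm\tau_m)-h_m(\gamma,0)|>0.$$

*Step 1: Exact distances.* For $\xi_k=(s_lg_l)_l\in\Gamma_k^{*N_k}$, $\theta\in C_k$ and $x\in T_k$, define
$$z_k(x)=\Big(\frac{s_l}{\|s\|_p}\,F_k^{g_l^{-1}\theta}(g_l^{-1}x)\Big)_{l\le N_k}\in\ell_p^{d_kN_k}.$$
This vector is continuous in $(\xi_k,\theta)$ and has norm at most $2$. It is unchanged when one element of $\Gamma_k$ is applied to $\xi_k$, $\theta$ and $x$ together. Since $\Delta_k^{g\theta}(gx,gy)=\Delta_k^\theta(x,y)$, we have
$$\|z_k(x)-z_k(y)\|_p=\Delta_k^\theta(x,y).$$

Fix $n$. For $(\xi,\theta)\in X_n\times C_n$ and $x\in T_n$, put $P_n(x)=\sum_{k\le n}\lambda^kS_kz_k(x|k)$, where $z_k$ uses the restriction of $\theta$ to levels at most $k$. For a pair of level $m$ and type $(w,\gamma)$, abbreviate $\Delta_k=\Delta_k^\theta(x|k,y|k)$ and set
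$$\begin{aligned}\Psi(\xi,\theta)(x,y)={}&\big[\,\|P_n(x)-P_n(y)\|-\Phi(\lambda^m\Delta_m,\dots,\lambda^n\Delta_n)\,\big]\\&+\lambda^m\big[h_m(\gamma,\theta(w,\gamma))-h_m(\gamma,0)\big].\end{aligned}$$
The map $\Psi$ is continuous and equivariant. Its first term is at most $\delta_m$ in absolute value. When $\theta(w,\gamma)=\pm\tau_m$, its second term has the sign of $\theta(w,\gamma)$ and absolute value at least $2\delta_m$. Thus (2.3) holds, and $\Psi$ has a zero.

The $\Phi$-term differs from $\lambda^mh_m(\gamma,\theta(w,\gamma))$ by at most $2\sum_{k>n}\lambda^k$. At a zero of $\Psi$, all pairs therefore satisfy
$$\big|\,\|P_n(x)-P_n(y)\|-\lambda^mh_m(\gamma,0)\big|\le2\sum_{k>n}\lambda^k.$$

Choose a zero for each $n$. For fixed $k$ and $x\in T_k$, the resulting vectors $z_k(x)$ lie in a ball of a fixed finite dimensional space. Along a diagonal subsequence, they all converge. With these limits, define the continuous map $P(x)=\sum_k\lambda^kS_kz_k(x|k)$ on $T_\infty$. For every pair of level $m$,
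$$\|P(x)-P(y)\|=\lambda^mh_m(x_m+y_m,0).\tag{2.4}$$

*Step 2: The measures.* Choose distinct $a^+,a^-\in J_1$ with $L_1(a^+,a^-)=M_1+1$. Let $\Omega^\pm=\{a^\pm\}\times\prod_{m\ge2}J_m$ and $\Omega=\Omega^+\cup\Omega^-$. By (2.4) and Lemma 2.2(ii), a pair of level $m$ in $\Omega$ is mapped to points at distance
$$\lambda^mt_{m,L_m(x_m,y_m)}\in[\lambda^{m+1}c,\ \lambda^mc].$$
Hence $P$ is injective on $\Omega$, and we identify $\Omega$ with its image. Its diameter is $\lambda^2c$, and this is the distance between any point of $\Omega^+$ and any point of $\Omega^-$.

Give $a^+$ and $a^-$ the weights $1$ and $-1$, and take the product with $\omega_2,\omega_3,\dots$. The resulting values on cylinders are consistent because each $\omega_m$ has sum $1$. Their total variation is at most $2(1+\varepsilon)$. By the Riesz representation theorem, they define a signed measure $\sigma$ on $\Omega$, with $\sigma(\Omega^\pm)=\pm1$.

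We claim that $\sigma(\bar B(x,r))=0$ for $x\in\Omega$. If $r\ge\lambda^2c$, the ball contains $\Omega$ and the claim holds. If $0<r<\lambda^2c$, choose $m\ge2$ with $\lambda^{m+1}c\le r<\lambda^mc$. Let $j$ be the largest index with $\lambda^mt_{m,j}>r$. Then $1\le j\le M_m$, and
$$\bar B(x,r)\cap\Omega=\{y\in\Omega:\ y|(m-1)=x|(m-1),\ L_m(x_m,y_m)>j\}.$$
This set has $\sigma$-measure zero by (2.2). The case $r=0$ follows by letting $r\downarrow0$.

The positive and negative parts of $\sigma$ have the same mass $\beta\in[1,1+\varepsilon]$. Put $\mu=\sigma^+/\beta$ and $\nu=\sigma^-/\beta$. These measures are mutually singular and satisfy (2.1), and $\mu(\Omega^+),\nu(\Omega^-)\ge1/\beta\ge1-\varepsilon$. Dilation by $(\lambda^2c)^{-1}$ completes the proof. □

**PROOF OF THEOREM 2.** The negative assertions follow from Theorem 1. The positive assertion is a kernel argument close to known results [14, 15, 17], which we include for completeness.

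Let $p\le2$, use the standard norm, and suppose that $D(\mu,\nu)=0$. For $\mu$-almost every $u$, the distribution functions $F(r)=\mu(\bar B(u,r))$ and $G(r)=\nu(\bar B(u,r))$ agree on a set $A$ of full $dF$-measure. With the convention $\sup\emptyset=0$, it follows that
$$F(r)=\sup\{F(s):s\in A,\ s\le r\}\le G(r)\qquad\text{for all }r.$$
For $k=\exp(-\rho^p)$, this gives $\iint k\,d\mu\,d\mu\le\iint k\,d\mu\,d\nu$. Adding the corresponding inequality for $\nu$, we obtain $\iint k\,d(\mu-\nu)\,d(\mu-\nu)\le0$.

By Schoenberg [13], $(V,\rho^{p/2})$ embeds isometrically in a separable Hilbert space, where $k$ becomes the Gaussian kernel. For this kernel, the last integral is positive for any two distinct probability measures [17]. Hence $\mu=\nu$. □

**REMARK 2.1.** By (2.1), the distance from any $u\in K$ has the same law under $\mu$ and $\nu$. Thus all the generalized divergences $D^{(\alpha)}$, $0<\alpha\le\infty$, of [10, Remark 2.1] vanish as well. No reweighting of the radii, or of the centers within the supports, can help.

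**REMARK 2.2.** The coordinate subspaces of $\ell_p$ satisfy the approximation condition in Corollary 1(b) of the arXiv version of [16]. For $2<p<\infty$, Theorem 1 shows that this condition does not suffice for identification by balls centered in the supports of the original measures.

## 3. Asymptotic Properties.

Zero divergence does not by itself make a test powerless, since its statistic could fluctuate differently from the permuted statistic. In a balanced design this does not happen.

Take independent samples of size $n$ from $\mu$ and $\nu$, with empirical measures $\mu_n$ and $\nu_n$. The statistic of [10] is $D_{n,n}=D(\mu_n,\nu_n)$. Its permutation $p$-value is the proportion of splits of the pooled sample into two groups of size $n$ whose statistic is at least $D_{n,n}$.

**THEOREM 3.** *Let $q(V)>2$, and let $\mu,\nu$ be the measures constructed in the proof of Theorem 1. As $n\to\infty$, the permutation $p$-value converges in distribution to the uniform law on $[0,1]$. Hence, at every level $\alpha\in(0,1)$, the power of the test converges to $\alpha$.*

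These alternatives are not close to the null hypothesis. Their $1$-Wasserstein distance is at least $1-2\varepsilon$, while the largest possible value on $K$ is $1$.

## 4. Conclusion.

When the cotype index exceeds two, the support assumption in [10, Theorem 2] cannot be removed, whichever equivalent norm is used. This covers the spaces $\ell_p$, $2<p<\infty$, that motivated Ball Divergence, and it settles the renorming question for $\ell_p$ and $L_p[0,1]$ with $1\le p<\infty$. We do not claim that $q(V)=2$ guarantees a separating norm. Deciding which spaces of index two have one remains open.

## Appendix.

### *Proofs of the Lemmas.*

**THE PROOF OF LEMMA 2.1.** By the Maurey–Pisier theorem [8], $V$ contains a $(1+1/n)$-isomorphic copy of $\ell_p^n$ for every $n$. We apply the block version of [9, Corollary 7] to these copies. It gives block subspaces $E_n$ of a subsequence of the copies, with $\dim E_n\to\infty$, such that for every $x\in V$ and every $k$ the limit
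$$\Phi(x;t_1,\dots,t_k)=\lim_{\substack{n_1<\dots<n_k\\ n_1\to\infty}}\Big\|x+\sum_{i=1}^kt_iy_i\Big\|$$
exists. The convergence is uniform over bounded $t$ and unit vectors $y_i\in E_{n_i}$, and the limit does not depend on the $y_i$. Being a block subspace, $E_n$ is $(1+o(1))$-isomorphic to $\ell_p^{\dim E_n}$.

The function $\Phi(x;t)$ is $1$-Lipschitz in each argument and extends to $V\times\ell_1$. Put $\Phi(t)=\Phi(0;t)$. The limit formula shows that $\Phi$ is a seminorm, invariant under signs and insertion of zeros, with $\Phi(1)=1$. Monotonicity and the two bounds follow. If $p<\infty$, the cotype $p+1$ inequality gives $\Phi(1,\dots,1)\ge k^{1/(p+1)}/C$ for $k$ entries. This proves (i).

Letting $n_2,\dots,n_k\to\infty$ first, we see that
$$\sup_{y\in E_n,\ \|y\|\le4}\big|\Phi(x+y;t)-\Phi(x;\|y\|,t)\big|\to0.\tag{A.1}$$
By equicontinuity, this holds uniformly on compact subsets of $V\times\ell_1$.

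Choose $\eta_k\in(0,1)$ with $3\sum_{k\ge m}\eta_k\le\delta_m$ for all $m$. Suppose that $S_1,\dots,S_{k-1}$ have been chosen. The sums $x=\sum_{i<k}\lambda^iS_iz_i$ with $\|z_i\|_p\le2$ form a compact set, and so do the sequences $t$ with $|t_i|\le4\lambda^i$. Take $n$ so large that (A.1) is at most $\eta_k$ on these sets, and that some linear $S_k:\ell_p^{d_k}\to E_n$ satisfies $|\,\|S_kz\|-\|z\|_p|\le\eta_k\|z\|_p$.

Now consider the sum in (ii). Move its terms one at a time, starting with the last, from the first argument of $\Phi(\cdot\,;\cdot)$ to the second. Moving the $k$th term costs at most $\eta_k$. Replacing $\|S_kz_k\|$ by $\|z_k\|_p$ costs at most $2\eta_k$ more. This proves (ii). □

The proof of Lemma 2.2 needs two facts about finite sets. For a subset $Y$ of a finite set, the *cut* of $Y$ is the function $\chi_Y(a,a')=|1_Y(a)-1_Y(a')|$. For a symmetric function $Q$ that vanishes on the diagonal, put
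$$\|Q\|_*=\min\Big\{\sum_Y|c_Y|:\ Q=\sum_Yc_Y\chi_Y\Big\}.$$
The indicator of a pair $\{a,a'\}$ equals $(\chi_{\{a\}}+\chi_{\{a'\}}-\chi_{\{a,a'\}})/2$. Thus $\|Q\|_*\le n^2\max|Q|$ on a set of $n$ points. Pulling $Q$ back along a map does not increase $\|Q\|_*$.

For $p<\infty$, let $\mathcal L_p$ be the set of functions $\|F(a)-F(a')\|_p^p$, where $F$ takes values in a finite dimensional $\ell_p$ space. Taking direct sums shows that $\mathcal L_p$ is a convex cone.

**LEMMA A.1.** *Let $2<p<\infty$, $\kappa=1-2^{2-p}$ and $Z(a,a')=1\{a\ne a'\}$. If $\|Q\|_*\le\kappa$, then $Z+Q\in\mathcal L_p$.*

**PROOF.** The cone contains $Z$ and all cuts. With independent random signs $\epsilon_a$, consider the random vectors $F(a)=\epsilon_a(1_Y(a),1_{Y^c}(a))$. For $a\ne a'$, the expectation of $\|F(a)-F(a')\|_p^p$ is $2$ if $Y$ separates the two points, and $2^{p-1}$ otherwise. Hence $Z-\kappa\chi_Y\in\mathcal L_p$. Finally, $Z+Q$ is a convex combination of $Z$ and the functions $Z\pm\kappa\chi_Y$. □

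For $M=1$, the next construction is Davies' graph [5]. For larger $M$, each point is active at only one of $M$ scales. This gives a bound in terms of $\|\alpha\|_2$ rather than $\|\alpha\|_1$, which is what allows $p$ to be arbitrarily close to $2$.

**LEMMA A.2.** *For every $M\ge1$ and $\eta>0$, there is a balanced pattern of depth $M$ with $\|\omega\|_1\le1+\eta$ and the following form. The set is $J=B^M\times\{1,\dots,M\}$ for a finite alphabet $B$, and $L=L^0+A$. Here $L^0$ is the first position at which the two words differ, or $M+1$ if they agree. The function $A$ is symmetric, takes values in $\{0,1\}$, and vanishes when $L^0=M+1$. For every $\alpha\in\mathbb R^M$, with $\alpha_{M+1}=0$,*
$$\|\alpha_{L^0}A\|_*\le64\|\alpha\|_2.\tag{A.2}$$

**PROOF.** Let $s>M$ be a multiple of $M$, and divide $\{1,\dots,s\}$ into blocks of size $M$. The alphabet is the disjoint union of sets $B_i^+$ and $B_i^-$, $1\le i\le s$. Each $B_i^+$ has $s$ letters of weight $1$, and each $B_i^-$ has $M$ letters of weight $-1$. Fix subsets $B_i^0\subset B_i^+$ of size $M$.

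Each letter has an *active* copy, which carries $1/M$ of its weight, and a *passive* copy, which carries the rest. Join

(a) the active copies in $B_i^-$ to all copies in $B_i^+$;

(b) the active copies in $B_i^0$ to the passive copies in $B_i^-$;

(c) the active copies in $B_i^-$ to the active copies in $B_{i'}^-$, for $i'\ne i$;

(d) the active copies in $B_i^0$ to the active copies in $B_{i'}^0$, for $i'\ne i$ in the block of $i$.

The neighbors of either copy of a letter have total weight equal to minus the weight of that letter. There are four cases:

- an active copy in $B_i^-$ has total $s-(s-1)=1$;
- a passive copy in $B_i^-$ has total $1$;
- an active copy in $B_i^0$ has total $-1-(M-1)+(M-1)=-1$;
- every other copy in $B_i^+$ has total $-1$.

Divide the letter weights by their sum $s(s-M)$, and call the result $\omega_0$. For $a=(b_1,\dots,b_M;k)\in J$, put $\omega(a)=M^{-1}\prod_j\omega_0(b_j)$, and declare $b_j$ active exactly when $j=k$. The weights $\omega$ have sum $1$, and $\|\omega\|_1=((s+M)/(s-M))^M\le1+\eta$ for large $s$.

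Let $A(a,a')=1$ if $L^0(a,a')=j\le M$ and the $j$th letters, in their respective states, are joined. Otherwise let $A(a,a')=0$. Then $L(a,a')>j$ means that the first $j-1$ letters agree and the $j$th letters are equal or joined. In the sum (2.2), the later letters of $a'$ contribute the factor $1$, and the last coordinate of $a'$ makes its $j$th letter active with weight $1/M$. So (2.2) follows from the four cases above. Two words that differ only in joined last letters give a distinct pair with $L=M+1$.

To prove (A.2), direct the edges (a) and (b) away from the first-named copies. Give the edges (c) and (d) weight $1/2$ in each direction. This writes $\alpha_{L^0}A=H+H^{\mathsf T}$.

At position $j$, the directed edges of kind (a) are described by an equality of labels. The point $a$ receives the label $(j,b_1,\dots,b_{j-1},i)$ if its $j$th letter is active and lies in $B_i^-$. The point $a'$ receives the corresponding label if its $j$th letter lies in $B_i^+$. Kind (b) is described in the same way. Kind (c) is the difference of two such equality indicators, with $i$ omitted from the label in the first. Kind (d) is also a difference, with $i$ replaced by its block in the first.

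Assign orthonormal vectors to the labels. After multiplication by $\alpha_j$ and summation over $j$, each of these six indicators takes the form $\langle u_a,v_{a'}\rangle$. We have $\|u_a\|\le1$ because $a$ has only one active letter, and $\|v_{a'}\|\le\|\alpha\|_2$. The absolute values of the six coefficients add up to $4$.

Grothendieck's inequality [11] states that a finite matrix of inner products of vectors of norm at most $1$ is $K_G<2$ times a convex combination of matrices $f\otimes g$, where $f$ and $g$ take values $\pm1$. Thus $H=\sum_lc_l\,f_l\otimes g_l$ with $\sum|c_l|\le8\|\alpha\|_2$. With $f_\pm=(f\pm g)/2$, we have
$$f\otimes g+g\otimes f=2(f_+\otimes f_+-f_-\otimes f_-).$$
Replace the zeros of $f_\pm$ by independent random signs, and let $Y_\pm$ be the set where the result is positive. Off the diagonal, the last display equals $4(E\chi_{Y_-}-E\chi_{Y_+})$, which has $\|\cdot\|_*$ at most $8$. This proves (A.2). □

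**THE PROOF OF LEMMA 2.2.** Once the depths $M_m$ are specified, we take the patterns from Lemma A.2, with $\prod\|\omega_m\|_1\le1+\varepsilon$.

*Case 1: $p=\infty$.* Let $\lambda=2/3$, $M_m=1$ and $\tau_m=1/10$. Identify $J_m$ with the standard basis of $G_m=\mathbb Z_2^{J_m}$, so that a nonzero sum $a+a'$ determines the pair $\{a,a'\}$. Put $\varphi_m(\gamma,t)=\psi_m(\gamma,t)=2/3+t$ if $\gamma=a+a'$ with $L_m(a,a')=2$, and put both equal to $1+t$ otherwise.

Then $h_m=c\varphi_m$, which gives (i) and (ii). The off-diagonal values of $\Delta_k^\theta$ lie in $[17/30,33/30]$, so $\Delta_k^\theta$ is a metric. The map $F_k^\theta(x)=\Delta_k^\theta(x,\cdot)$ gives (iii).

*Case 2: $p<\infty$.* By Lemma 2.1(i), we can choose $\lambda$ so close to $1$ that $\lambda c\ge3$. For $0\le u\le1$ and $v\ge0$, let
$$\Lambda(u,v)=\Phi(u,\lambda v,\lambda^2v,\dots).$$
This function is nondecreasing and $1$-Lipschitz in $u$. It is convex in $v$, with $\Lambda(u,0)\le1$ and $\Lambda(u,1/2)\ge\lambda c/2\ge3/2$. Hence its slope in $v$ is at least $1$ on $[1/2,\infty)$.

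Choose $M_m$ so that $128p/\sqrt{M_m}\le\kappa2^{-m-1}$, and suppress the index $m$ for the moment. For $1\le j\le M+1$, put $u_j=1-(j-1)/M$ and $t_j=\Lambda(u_j,1)$. Then $t_1=c$, $t_{M+1}=\lambda c$ and $0\le t_j-t_{j+1}\le1/M$. By the slope bound, for each $j\le M$ there is $v_j\in[1-1/M,1]$ with
$$\Lambda(u_j,v_j)=t_{j+1}.\tag{A.3}$$
Set $\alpha_j=v_j^p-1$, so that $\|\alpha\|_2\le p/\sqrt M$. By (A.2),
$$\alpha_{L^0}A=\sum_{Y\subset J}c_Y\chi_Y,\qquad\sum_Y|c_Y|\le64p/\sqrt M.$$

Embed the alphabet in some $\mathbb Z_2^r$, and let $G=(\mathbb Z_2^r)^M\times\mathbb Z_2^{\{Y:\,Y\subset J\}}$. Identify $a\in J$ with its word followed by $(1_Y(a))_Y$. For $\gamma\in G$, let $L^0(\gamma)$ be the position of its first nonzero letter, or $M+1$ if there is none. Let $Q(\gamma)=\sum_Yc_Y\gamma_Y$, where $\gamma_Y\in\{0,1\}$. Define
$$\varphi_m(\gamma,t)=u_{L^0(\gamma)},\qquad\psi_m(\gamma,t)=(1+Q(\gamma)+t)^{1/p},\qquad\tau_m=\kappa2^{-m-1}|T_m|^{-2}.$$
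Since $|Q(\gamma)+t|\le1/2$, we have $1/2\le\psi_m\le2$. Now $h_m=\Lambda(\varphi_m,\psi_m)$, so (i) follows from the slope bound. For $a,a'\in J$, we have $Q(a+a')=(\alpha_{L^0}A)(a,a')$, so (ii) follows from (A.3).

It remains to prove (iii). Define $Q_m^\theta$ on pairs in $T_m$ to be $Q(\gamma)+\theta(w,\gamma)$ on pairs of level $m$ and type $(w,\gamma)$, and zero on all other pairs. Attach independent fair bits $\beta_w$ to the points $w\in T_{m-1}$. Take the expected cut of the $\mathbb Z_2$-valued function $(w,a)\mapsto a_Y+\beta_w$, and subtract the expected cut of $(w,a)\mapsto\beta_w$. The difference is $\gamma_Y$ on pairs of level $m$, and zero on all other pairs. Therefore
$$\|Q_m^\theta\|_*\le2\sum_Y|c_Y|+|T_m|^2\tau_m\le\kappa2^{-m}.$$

Fix $k$, and take the numbers $u_j$ that belong to level $k$. For $x,y\in T_k$, let $Z_j(x,y)$ indicate that $x$ and $y$ differ either before coordinate $k$ or in one of the first $j$ letters of coordinate $k$. Checking the levels $m<k$ and $m=k$ separately gives
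$$(\Delta_k^\theta)^p=\sum_{j=1}^{M_k}(u_j^p-u_{j+1}^p)\Big(Z_j+\sum_{m<k}Q_m^\theta\Big).$$
Each bracket belongs to $\mathcal L_p$, by Lemma A.1 applied on $T_{k-1}\times(\mathbb Z_2^r)^j$. So an embedding exists for every $\theta$.

For continuity, choose embeddings $F^v$ at the vertices $v$ of the box $C_k$. Write $\theta=\sum_vb_v(\theta)v$ with continuous convex weights $b_v$. Since $(\Delta_k^\theta)^p$ is affine in $\theta$, the map $F_k^\theta=\bigoplus_vb_v(\theta)^{1/p}F^v$ satisfies (iii). □

We now state the topological result needed for Lemma 2.3. Let $\Gamma$ be a finite group, $X$ a finite $\Gamma$-CW complex, and $R$ a finite dimensional real representation. Write $S^R$ for the one-point compactification of $R$, and $X_+$ for $X$ with a disjoint base point. The equivariant stable cohomotopy group is
$$\pi_\Gamma^R(X)=\operatorname*{colim}_W\,[X_+\wedge S^W,\ S^{R\oplus W}]^\Gamma,$$
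where $W$ runs over representations and the brackets denote based equivariant homotopy classes. It is a finitely generated abelian group and a module over the Burnside ring of $\Gamma$. The *Euler class* $e(X,R)\in\pi_\Gamma^R(X)$ is represented by $(\xi,w)\mapsto(0,w)$.

We use the Segal conjecture, proved by Carlsson [4], in the pro-group form of Adams, Haeberly, Jackowski and May [1]. If $I$ is the augmentation ideal of the Burnside ring, it says that projection onto $X$ induces a pro-isomorphism
$$\{\pi_\Gamma^R(X)/I^a\pi_\Gamma^R(X)\}_a\longrightarrow\{\pi_\Gamma^R(X\times\Gamma^{*N})\}_N.$$
(The statement for a representation $R$ also follows from the integer-graded statement for subgroups of $\Gamma$, by induction over the cells of $S^R$.) When $\Gamma$ is a $2$-group, the ideal generated by $2^b$ contains a power of $I$. This gives the only consequence we need:

**(S)** *If $\Gamma$ is a $2$-group and $b\ge1$, there is $N$ such that the kernel of $\pi_\Gamma^R(X)\to\pi_\Gamma^R(X\times\Gamma^{*N})$ is contained in $2^b\pi_\Gamma^R(X)$.*

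**THE PROOF OF LEMMA 2.3.** Let $\Theta_k\subset U_k$ be the subspace of functions that depend only on the type of a pair, and let $R_k$ be its orthogonal complement. We choose $N_k$ inductively so that no odd multiple of $e(X_k,R_k)$ vanishes. For $k=0$, the group is trivial, $X_0$ is a point and $R_0=0$. The Euler class is then $1\in\mathbb Z$.

*Step 1: Passing to fixed points.* Let $H$ be the kernel of $\Gamma_k\to\Gamma_{k-1}$. It translates the last coordinate independently over each point of $T_{k-1}$. It has one orbit of pairs for each pair of distinct points of $T_{k-1}$, and one for each type of level $k$. Hence $H$ fixes $\Theta_k$ pointwise, and
$$R_k^H\cong U_k^H/\Theta_k\cong U_{k-1}/\Theta_{k-1}\cong R_{k-1}$$
as representations of $\Gamma_{k-1}$. Also, $H$ acts trivially on $X_{k-1}$. Restricting maps to $H$-fixed points therefore defines a homomorphism
$$\Pi:=\pi_{\Gamma_k}^{R_k}(X_{k-1})\longrightarrow\pi_{\Gamma_{k-1}}^{R_{k-1}}(X_{k-1}),$$
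which sends $e=e(X_{k-1},R_k)$ to $e(X_{k-1},R_{k-1})$. By induction, no odd multiple of $e$ vanishes.

*Step 2: Choosing $N_k$.* In a finitely generated abelian group, an element divisible by every power of $2$ has finite odd order. So $e\notin2^b\Pi$ for some $b$. Odd integers are invertible modulo $2^b$, so no odd multiple of $e$ lies in $2^b\Pi$. Choose $N_k$ by (S). The pullback of $e$ to $X_k=X_{k-1}\times\Gamma_k^{*N_k}$ is $e(X_k,R_k)$, and no odd multiple of it vanishes. This completes the induction.

*Step 3: Existence of a zero.* Regard $C_n$ as a box in $\Theta_n$, and let $\iota(\xi,\theta)=\theta\in U_n$. By (2.3), the straight-line homotopy from $\iota$ to $\Psi$ avoids $0$ on $X_n\times\partial C_n$.

Suppose that $\Psi$ has no zero. By compactness, there is an open ball $O$ about $0$ that is avoided by $\Psi$ everywhere and by the homotopy on $X_n\times\partial C_n$. Collapse $X_n\times\partial C_n$ and $U_n\setminus O$ to points. We obtain an equivariant homotopy of maps
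$$X_{n+}\wedge S^{\Theta_n}\longrightarrow S^{R_n\oplus\Theta_n}$$
from a representative of $e(X_n,R_n)$ to the constant map. This contradicts Step 2. □

### *Proof of the Limiting Power.*

**THE PROOF OF THEOREM 3.** Put $\pi=(\mu+\nu)/2$. By (2.1) with $r=0$ and mutual singularity, $\pi$ has no atoms. The sets $K\cap\bar B(u,\rho(u,v))$, for distinct $u,v\in K$, are finite unions of cylinders, so they form a countable family $\mathcal B$.

For $B\in\mathcal B$, let $E_B$ be the set of pairs $(u,v)$ that generate $B$. For fixed $u$, membership in $E_B$ depends only on $\rho(u,v)$. Hence (2.1) gives
$$W(B):=(\mu\otimes\mu+\nu\otimes\nu)(E_B)=2(\pi\otimes\pi)(E_B).$$
Put $W_n(B)=(\mu_n\otimes\mu_n+\nu_n\otimes\nu_n)(E_B)$ and $\zeta_n=\sqrt n(\mu_n-\nu_n)$. Almost surely,
$$nD_{n,n}=\sum_{B\in\mathcal B}W_n(B)\zeta_n(B)^2+2n^{-2}.\tag{A.4}$$
The same identity holds after a random split of the pooled sample. We mark the corresponding quantities with a star.

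First consider finitely many sets $B$. The law of large numbers gives $W_n(B)\to W(B)$. Since $\mu(B)=\nu(B)=\pi(B)$, the variables $\zeta_n(B)$ converge jointly to centered Gaussian variables $\zeta(B)$ with covariance
$$2\big[\pi(B\cap B')-\pi(B)\pi(B')\big].$$
In the pooled sample, the frequencies of $B\cap B'$ and $E_B$ converge almost surely to $\pi(B\cap B')$ and $(\pi\otimes\pi)(E_B)$. Conditionally on the data, $W_n^*(B)$ therefore has mean tending to $W(B)$ and variance $O(1/n)$. The central limit theorem for sampling without replacement gives $\zeta_n^*$ the same Gaussian limit as $\zeta_n$.

Next we bound the remaining terms. Condition on the two observations that generate a ball $B$. The other observations are independent and $\mu(B)=\nu(B)$, so the conditional mean of $\zeta_n(B)^2$ is bounded by an absolute constant. For the random split, the hypergeometric variance formula gives $E^*\zeta_n^*(B)^2\le1$. Also, $W_n^*(B)$ is at most four times the pooled frequency of $E_B$. In both versions of (A.4), the terms outside a finite family $\mathcal B_0$ thus have expected sum at most $C\sum_{B\notin\mathcal B_0}W(B)$, uniformly in $n$.

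It follows that $nD_{n,n}$ converges in distribution to
$$Z=\sum_{B\in\mathcal B}W(B)\zeta(B)^2,$$
and that its permutation law converges weakly, in probability, to the law of $Z$.

With positive $\pi\otimes\pi$-probability, $u$ lies in the support of $\pi$ and $0<\rho(u,v)<1$. The ball generated by such a pair has positive mass and misses $K^+$ or $K^-$. So some $B$ has $W(B)>0$ and $0<\pi(B)<1$. Thus $Z$ is the squared norm of a nonzero Gaussian element of $\ell_2(W)$, and its distribution function $F_Z$ is continuous. By Pólya's theorem, the $p$-value equals $1-F_Z(nD_{n,n})+o_P(1)$, which converges in distribution to the uniform law. □
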